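# A change of sign delays the melting of sparse features in neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Petrini, Cagnetta, Vanden-Eijnden and Wyart argued that wide ReLU networks learn smooth functions on the sphere more slowly than kernels do, because their neurons collapse onto a sparse set. Thermal noise opposes this collapse. We ask how much noise is needed to undo the damage. For infinitely wide interpolating networks and generic smooth even targets on $\mathbb S^{d-1}$, $d\ge3$, we determine the test error as a joint function of the sample size $n$ and the temperature $T\in(0,1]$, up to factors $n^{o(1)}$. The answer depends on the weight density that represents the target. If this density has one sign, the error starts to fall at $T=n^{-(d+2)/(2d-2)}$, about $n^{-1/2}$ for large $d$. If it changes sign, nothing is gained until $T=n^{-2(d+2)/((d-1)(d+5))}$, about $n^{-2/d}$, and two further scaling regimes follow. At any fixed temperature, both kinds of target are learned with twice the sparse exponent, and faster than with the neural tangent kernel.

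## 1 Introduction

A wide network can be trained so that its features stay near their initial values, or so that they adapt to the data. Adaptation is not always an advantage. Petrini et al. [1] studied noiseless regression on $\mathbb S^{d-1}$ with one hidden layer of ReLU neurons. Using an ansatz supported by experiments, they predicted that the test error on smooth targets decays as $n^{-\beta}$, with

$$\beta^{\rm FEATURE}=\frac{d+2}{d-1},\qquad \beta^{\rm NTK}=\frac{2d}{d-1},\qquad \beta^{\rm RFK}=\frac{2(d+2)}{d-1}.$$

These exponents refer to the minimum-norm network, the neural tangent kernel and the random feature kernel. The first is the smallest for $d>2$, which they attribute to the network using only $O(n)$ distinct neurons.

The minimum-norm network is a zero-temperature object. Noise in training adds an entropy term, which spreads the neurons out. If sparsity causes the slow decay, some amount of noise should remove it. *At what temperature do the sparse features melt, and what is the learning curve on the way?*

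### 1.1 Our contribution

- We prove matching upper and lower bounds on the error at every $T\in(0,1]$ (Theorem 1). The exponent moves from $\beta^{\rm FEATURE}$ at low temperature to $\beta^{\rm RFK}$ at fixed temperature.
- Smooth targets fall into two classes, which share these two limits but differ in between. A sign change in the weight density raises the melting temperature by a power of $n$. It also creates a regime with the new exponent $(d+5)/(d-1)\cdot(d+2)/(d+3)$ in $n$.
- The same threshold governs the convergence of the weights. At every temperature, a low-frequency bias accounts for the full exponent of the error, so averaging over training sets does not improve it (Proposition 3).

### 1.2 Related work

The free energy used here comes from the mean-field theory of noisy gradient descent [2, 3]. For a fixed one-dimensional dataset, its minimizer yields a piecewise linear predictor at low temperature [4]. Self-consistent equations for related Bayesian predictors are derived in [5]. Shang et al. [6] prove low-temperature concentration and prediction rates in Gaussian index models, where the target itself has few directions. A crossover temperature that scales with the sample size was observed for SGD in classification [7]. We know of no earlier determination of the joint dependence on $n$ and $T$ for smooth targets, or of the role of sign changes.

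At zero temperature, Li, Shi and Zhou [8] give sharp worst-case interpolation bounds over a weighted variation ball. The scale $n^{-(d+2)/(2d-2)}$ is known as the rate of approximation by $n$ ReLU neurons [9, 10], also with fixed features [11].

Several tools are borrowed. Testing optimality against a smooth dual element is the method of [12], and for kernels it is the rate-doubling argument of [13]. The cancellation of nearby neurons outside a thin slab goes back to work on zonotopes [14]. We also use a uniform convergence theorem [15] and the Radon inversion formula for ReLU networks [16].

## 2 Problem and notation

**Task.** The points $x_1,\dots,x_n$ are drawn independently from the uniform probability measure $\tau$ on $S=\mathbb S^{d-1}$, with $d\ge2$ fixed. Norms, inner products and unmarked integrals on $S$ refer to $\tau$. With $\sigma(t)=\max(t,0)$, let

$$Ag(x)=\int\sigma(\theta\cdot x)g(\theta)\,d\tau(\theta).$$

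The operator $A$ is a bijection of the smooth even functions (Appendix A).

**Assumption 1.** *The target $f^*$ is even and $C^\infty$, and its weight density $g^*=A^{-1}f^*$ satisfies one of the following.*

- ***Case I.*** *$g^*$ has no zeros.*
- ***Case II.*** *$d\ge3$, the set $\Sigma=\{g^*=0\}$ is nonempty, and $\nabla g^*\neq0$ on $\Sigma$.*

The constant target of [1] belongs to Case I. For $d\ge3$, Sard's theorem shows that a smooth even function plus almost any constant satisfies the assumption. It therefore holds almost surely for smooth even isotropic Gaussian fields whose constant mode has positive variance.

**Neural network representation at temperature $T$.** A network is a probability measure $\mu$ on neurons $(w,\theta)\in\mathbb R\times\mathbb R^d$, with output $f_\mu(x)=\int w\,\sigma(\theta\cdot x)\,d\mu$. Let $\pi_T=\mathcal N(0,TI_{d+1})$. The free energy is

$$\mathcal F(\mu)=T\,\mathrm{KL}(\mu\|\pi_T)=\frac12\int(w^2+|\theta|^2)\,d\mu+T\int\mu\log\mu+\text{const}.$$

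Noisy gradient descent with weight decay $\lambda$ and noise temperature $\lambda T$ has the mean-field objective "training loss $+\,\lambda\mathcal F$". As in [1], we study the interpolation limit $\lambda\to0$:

$$\text{minimize }\mathcal F(\mu)\quad\text{subject to}\quad f_\mu(x_i)=f^*(x_i),\quad i=1,\dots,n.\tag{2.1}$$

Without the entropy term, this is the minimum-norm problem of [1]. Set

$$s=\frac{d+2}{2},\qquad h=n^{-1/(d-1)},\qquad\delta=h^s,\qquad\text{so that }\ \delta^2=n^{-\beta^{\rm FEATURE}}.$$

A *trained network* is any feasible $\mu$ within $\delta^3$ of the infimum in (2.1). This includes the exact minimizer whenever it exists. Its test error is $\epsilon=\|f_\mu-f^*\|_2^2$.

If $\mathcal F(\mu)<\infty$, the identity $\langle p,g_\mu\rangle=\int w|\theta|\,p(\theta/|\theta|)\,d\mu$ defines a weight density $g_\mu\in L^1$, and $f_\mu=Ag_\mu$. Constants $c,C$ may depend on $d$, $f^*$ and a small parameter $\kappa$, but never on $n$ or $T$.

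## 3 Asymptotic analysis of generalization

**Main result.** Define

$$\epsilon_*=\min\Big\{\delta^2,\ \frac{\delta^4}{T^2}\Big\}\qquad\text{in Case I},\tag{3.1a}$$

$$\epsilon_*=\min\Big\{\delta^2,\ \Big(\frac{\delta^2}{T}\Big)^{\frac{d+5}{d+3}},\ \frac{\delta^4}{T^{\,2+(d+1)(d+2)/2}}\Big\}\qquad\text{in Case II}.\tag{3.1b}$$

**Theorem 1.** *Under Assumption 1, for every $\kappa>0$ there is $n_0$ such that the following holds for all $n\ge n_0$ and $T\in(0,1]$. With probability at least $1-2/n$, every trained network satisfies*

$$n^{-\kappa}\,\epsilon_*\le\epsilon\le(\log n)^C\epsilon_*.$$

The error thus keeps its sparse value $\delta^2$ up to the *melting temperature*

$$T_m=\delta\quad\text{(Case I)},\qquad T_m=\delta^{4/(d+5)}\quad\text{(Case II)}.$$

The third term of (3.1b) takes over at $T=\delta^{4/(d^2+5d+8)}$.

The NTK error is at least $c\,n^{-\beta^{\rm NTK}}$ (Appendix F). At $T=n^{-t}$, the exponent of the network exceeds $\beta^{\rm NTK}$ exactly when $t$ is below the following value:

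- $2/(d-1)$ in Case I;
- $1/4$ in Case II with $d=3$;
- $8/((d-1)(d^2+3d+6))$ in Case II with $d\ge4$.

**Strategy.** Appendix B constructs a Gibbs measure $\mu^*$ that represents $f^*$ exactly. The trained network departs from $f^*$ in order to save the free energy

$$\Delta=\mathcal F(\mu^*)-\mathcal F(\mu)\ge-\delta^3.$$

We determine $\Delta$ and convert it into an error.

In Case II, positive and negative neurons of $\mu^*$ coexist in a wall around $\Sigma$. Its width $\ell$, defined in Appendix B, satisfies $\ell\asymp T^s$ and $\ell\le T$. Finite data impose a second width $\rho_*>0$, defined by $\rho_*^{2s+1}(T+\rho_*^2)=\delta^2$. Put

$$(\rho,T_0)=(1,\delta)\ \text{ in Case I},\qquad \rho=\max(\ell,\rho_*),\quad T_0=\rho^2\ \text{ in Case II},$$

$$\Lambda=\rho^{1/2-s},\qquad E_*=\frac{\delta^2\Lambda}{T+T_0},\qquad\eta_*=\frac{E_*}{\delta},\qquad\Delta_*=\Lambda E_*=\eta_*^2(T+T_0).\tag{3.2}$$

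Appendix D checks that $E_*^2\asymp\epsilon_*$.

**Properties of the predictor.** Let $K_r$ be the local average at scale $r$ defined in Appendix A. The upper bound rests on the following fact: a change of weights that the data do not detect is controlled by the local overlap of its positive and negative parts.

**Proposition 1.** *Let $r=h(\log n)^{4/(d-1)}$, with $n$ large. With probability at least $1-1/n$, the following holds for all $\nu\in L^1$ such that $A\nu$ vanishes on the data. If $\min(K_r\nu_+,K_r\nu_-)\le a+b$ with $a,b\ge0$, then*

$$\|A\nu\|_2\le r^s\big(\|a\|_2+r^{-1/2}\|b\|_1\big).$$

The lower bound rests on the construction of an interpolant of low free energy.

**Proposition 2.** *For all $\kappa,N>0$, with probability $1-O(n^{-N})$ uniformly in $T$, every trained network has $\Delta\ge n^{-\kappa}\Delta_*$.*

**Decay of the error (heuristic sketch).** Remove weight of height $\alpha\lesssim\rho$ from a wall of width $\rho\ge\ell$. This saves free energy $\alpha\rho$ and moves the predictor by $E=\alpha\rho^{s+1/2}$. The fit can be restored by fluctuations of the weights of size $\eta=E/\delta$, placed far from the wall. They cost $T\eta^2$ as long as they flip no signs, which requires $\eta\lesssim1$.

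- At low temperature, the constraint $\eta\lesssim 1$ binds, and $E=\delta$.
- At intermediate temperature, $\alpha=\rho$ and $\rho^2=T\eta^2$. This gives the second term of (3.1b).
- At high temperature, $\rho=\ell$ and $\alpha\ell=T\eta^2$. This gives the third.

In Case I weight is removed everywhere, and the saving is only $E$. The appendices give the full proofs.

**Interpretation in terms of melting and spectral bias.**

**Proposition 3.** *In the setting of Theorem 1, with the same probability:*

1. *The weights satisfy $n^{-\kappa}\epsilon_*/\delta^2\le\|g_\mu-g^*\|_1\le(\log n)^C\sqrt{\epsilon_*}/\delta$. For $T\le T_m$, the lower bound holds even if the integral is restricted to $\{|g^*|>n^{-2\kappa}\}$.*
2. *The lower bound of Theorem 1 holds for the projection of $f_\mu-f^*$ on harmonics of degree at most $n^\kappa/\rho$.*

*Moreover, $\|\mathbb Ef_\mu-f^*\|_2^2\ge n^{-\kappa}\epsilon_*$ for any measurable choice of trained network.*

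By the first statement, the weights converge at a polynomial rate exactly when $T$ exceeds $T_m$ by a power of $n$. Below $T_m$, a thin wall is enough to prevent this in the bulk of the sphere.

The ansatz of [1] places the error at degrees above $1/h$. Since $1/\rho$ is smaller than $1/h$ by a power of $n$, the second statement shows that the low degrees alone already give the full exponent.

## 4 An example

Take $d=3$ and a unit vector $u$. The target $f^*(x)=a+(u\cdot x)^2$ has $g^*(\theta)=4\big(a-1+4(u\cdot\theta)^2\big)$. It is in Case I for $a=2$ and in Case II for $a=0$. At $T=n^{-t}$, Theorem 1 gives the following exponents $\beta$, which are linear in $t$ between columns.

| $t$ | $0$ | $5/32$ | $1/4$ | $5/8$ | $1$ | $\ge5/4$ |
|---|---|---|---|---|---|---|
| $2+(u\cdot x)^2$ | $5$ | $75/16$ | $9/2$ | $15/4$ | $3$ | $5/2$ |
| $(u\cdot x)^2$ | $5$ | $25/8$ | $3$ | $5/2$ | $5/2$ | $5/2$ |

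Here $\beta^{\rm NTK}=3$. For $1/4<t<1$, adding a constant to the target decides whether the exponent of feature learning lies above or below the lazy one.

## 5 Conclusion

For the targets studied here, the disadvantage of feature learning found in [1] is confined to low temperature. How low depends on the signs of the weights, which neither limiting exponent detects. With a sign change, the melting temperature itself suffers from the curse of dimensionality.

These results concern equilibrium at infinite width. They do not cover training time, finite smoothness, targets with a linear part, or sign changes in $d=2$. Below $T_m$ we prove that the weights do not converge at a polynomial rate, but not that they concentrate near atoms.

## A Spherical harmonics and local averages

On harmonics of even degree $k$, the symmetric operator $A$ has eigenvalue $\varphi_k$ with $|\varphi_k|\asymp(1+k)^{-s}$ [10, Appendix D]. Hence, for smooth even $p$ and any $\nu\in L^1$,

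$$|\langle p,\nu\rangle|=|\langle A^{-1}p,A\nu\rangle|\le C\|p\|_{H^s}\|A\nu\|_2.\tag{A.1}$$

We use the distance $\operatorname{dist}(x,z)=\arccos|x\cdot z|$. A *cap* is a ball for this distance, so it has two antipodal halves. Fix a smooth even $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Let

$$K_r(x,z)=c_r\,\chi(\operatorname{dist}(x,z)/r),$$

where $c_r\asymp r^{1-d}$ makes the integral over $z$ equal to one.

The operator $K_r$ commutes with $A$ and annihilates odd functions. The $j$-th power of the Laplacian applied to its kernel has $L^1$ norm $O(r^{-2j})$. Its eigenvalues are therefore $O((1+rk)^{-2j})$ for every $j$, which gives

$$\|K_r\nu\|_2\le Cr^{-s}\|A\nu\|_2,\qquad\|A^{-1}K_h(\cdot,z)\|_2\le C\sqrt n/\delta.\tag{A.2}$$

A quantity is *negligible* if it is $O(n^{-N})$ for every $N$. An event has *overwhelming probability* if its complement has negligible probability.

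## B The free energy

**Gibbs measures.** Let $F(p)=(1-p^2)^{-d/2}$. For measurable $p$ on $S$ with $\sup|p|<1$, Gaussian integration over $w$ and $|\theta|$ gives

$$\int e^{w|\theta|p(\theta/|\theta|)/T}d\pi_T=\int F(p).$$

The Gibbs variational inequality then reads

$$\mathcal F(\mu)\ge\langle p,g_\mu\rangle-T\log\int F(p),\tag{B.1}$$

with equality for $\mu\propto e^{w|\theta|p/T}\pi_T$. Differentiation in $p$ shows that this measure has weight density $TF'(p)/\int F(p)$.

Let $P:\mathbb R\to(-1,1)$ be the inverse of $F'(p)=d\,p\,(1-p^2)^{-s}$. It is odd and increasing. Near $+\infty$ it is a smooth function of $y^{-1/s}$ with nonzero derivative. Thus, for $j\ge1$,

$$1-P(y)^2\asymp(1+|y|)^{-1/s},\quad P'(y)\asymp(1+|y|)^{-1-1/s},\quad|P^{(j)}(y)|\le C_j(1+|y|)^{-j-1/s}.\tag{B.2}$$

The function $Q=F\circ P\ge1$ satisfies $Q(y)\asymp(1+|y|)^{1-1/s}$ and $Q'(y)=yP'(y)$. Also

$$0\le\frac{yQ'(y)}{Q(y)}=\frac{dP^2}{1+(d+1)P^2}\le1-\frac1s.$$

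For bounded $g$, set $\Theta(l,g)=l\int Q(g/l)$. The last display gives

$$1/s\le\partial\log\Theta/\partial\log l\le1.\tag{B.3}$$

So there is a unique $\ell_g>0$ with $\Theta(\ell_g,g)=T$. The Gibbs measure $\mu_g$ with field $p_g=P(g/\ell_g)$ has weight density exactly $g$.

Write $\ell,p^*,\mu^*$ for these objects when $g=g^*$. Then $\ell\le T$. Since $\Theta(l,g^*)\asymp l+l^{1/s}$, we have $\ell\asymp T^s$.

**The basic inequality.** Let $\nu=g_\mu-g^*$. Subtract the equality case of (B.1) for $\mu^*$ from (B.1). Using $\log y\le y-1$ and $T/\int F(p^*)=\ell$, we obtain

$$\Delta+\langle p,\nu\rangle\le\int G(p),\qquad G(p)=\ell\big(F(p)-F(p^*)\big)-(p-p^*)g^*.\tag{B.4}$$

Since $\ell F'(p^*)=g^*$, the function $G$ is a first-order Taylor remainder. Put $\bar p=P(2+|g^*|/\ell)$. On $[-\bar p,\bar p]$ we have $|\ell F'|\le2\ell+|g^*|$, and (B.2) gives $\ell F''\le C\ell^{-1/s}\le C/T$. Therefore, pointwise,

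$$G(p)\le C\min\big\{(\ell+|g^*|)\,|p-p^*|,\ |p-p^*|^2/T\big\}\qquad\text{if }|p|\le\bar p.\tag{B.5}$$

**Smooth test fields.** By (B.2), all derivatives of $p^*$ are bounded uniformly in $T$ wherever $|g^*|\ge c$. In Case I this covers the whole sphere.

In Case II, the law of $g^*$ under $\tau$ has a bounded density near $0$. For $0<t\le1$, let $p^{(t)}=(1-\chi(g^*/t))\,p^*$. By (B.2), the $k$-th derivatives of $p^{(t)}$ are $O((t+|g^*|)^{-k})$, and those of $p^*$ are $O((\ell+|g^*|)^{-k})$. Integrating, and interpolating between integers, we get for all real $k\ge1$

$$\|p^{(t)}\|_{H^k}\le C_kt^{1/2-k},\qquad\|p^*\|_{H^k}\le C_k\ell^{1/2-k},\qquad\int G(p^{(t)})\le Ct^2.\tag{B.6}$$

The last bound holds because $F(p^{(t)})\le F(p^*)$, so that $G(p^{(t)})\le|g^*|\mathbf 1_{|g^*|\le t}$.

**Lemma 1 (cost of a perturbation).** *Fix $c_0>0$. Suppose $|\nu|\le\eta$ everywhere and $|\nu|\le\alpha$ on $\{|g^*|<c_0\}$. If $\eta$ is small enough, then*

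$$\mathcal F(\mu_{g^*+\nu})-\mathcal F(\mu^*)\le\langle p^*,\nu\rangle+C(\alpha^2+T\eta^2).$$

*Proof.* Decrease $c_0$ so that the law of $g^*$ has a bounded density on $[-c_0,c_0]$. Then $\int|g^*+t|^{-1/s}\le C$ for $|t|\le c_0/2$.

Let $g=g^*+\nu$. Applying (B.1) to $\mu^*$ and $p_g$ bounds the left side by $\langle p_g,\nu\rangle$. It remains to bound $\int|p_g-p^*||\nu|$.

Since $|Q'(y)|\le C|y|^{-1/s}$, we have $|\Theta(\ell,g)-T|\le C\ell^{1/s}\eta\le CT\eta$. By (B.3), $|\log(\ell_g/\ell)|\le C\eta$. Hence

$$|P(g^*/\ell_g)-p^*|\le CT\eta\,|g^*|^{-1/s},$$

which contributes $CT\eta^2$.

The remaining difference is $|P(g/\ell_g)-P(g^*/\ell_g)|$. On $\{|g^*|\ge c_0\}$ it is at most $CT\eta$, which again contributes $CT\eta^2$. Its integral over $\{|g^*|<c_0\}$ is at most

$$C\int_{\mathbb R}\Big[P\Big(\frac{y+\alpha}{\ell_g}\Big)-P\Big(\frac{y-\alpha}{\ell_g}\Big)\Big]dy=4C\alpha,$$

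which contributes $C\alpha^2$. ∎

## C Proof of Proposition 1

Let $\mathcal H$ be a class of functions bounded by $M$. With independent random signs $\varepsilon_i$, let

$$\mathcal R_n=\sup_{y_1,\dots,y_n}\mathbb E\sup_{u\in\mathcal H}\frac1n\Big|\sum_i\varepsilon_iu(y_i)\Big|.$$

We use [15, Theorem 1] with the smooth loss $M^2u^2/(M^2+u^2)$. It implies that, with probability at least $1-1/n$, every $u\in\mathcal H$ vanishing on the data satisfies

$$\|u\|_2^2\le C\big(\mathcal R_n^2\log^3n+M^2\log n/n\big).\tag{C.1}$$

Take for $\mathcal H$ the functions $u=A\nu$ such that $\|u\|_2\le r^s$ and $\min(K_r\nu_+,K_r\nu_-)\le a+b$ for some $a,b\ge0$ with $\|a\|_2+r^{-1/2}\|b\|_1\le1$. We claim that for any $j$ and any points $y_1,\dots,y_j$,

$$\mathbb E\sup_{u\in\mathcal H}\Big|\sum_{i\le j}\varepsilon_iu(y_i)\Big|\le Cr^{3/2}\sqrt j.\tag{C.2}$$

**Splitting the neuron.** Let $\gamma=\int K_r(x,z)|x\cdot z|\,d\tau(z)\in[\cos r,1]$, and define

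$$R(\theta\cdot x)=\frac12|\theta\cdot x|-\frac1{2\gamma}\int K_r(x,z)|\theta\cdot z|\,d\tau(z).$$

If $|\theta\cdot x|\ge r$, then $\theta\cdot z$ has constant sign on each half of the cap, so $R(\theta\cdot x)=0$. Thus $R$ is supported in $[-r,r]$, and it is $C$-Lipschitz. With $u_1$ the odd part of $u$, which is linear,

$$u(x)=u_1(x)+\gamma^{-1}K_ru(x)+\int R(\theta\cdot x)\nu(\theta)\,d\tau(\theta).$$

By Cauchy–Schwarz, the first term contributes at most $Cr^s\sqrt j$ to (C.2). The second contributes at most $Cr^s\sqrt{jr^{1-d}}=Cr^{3/2}\sqrt j$.

**The slab term.** Let $Z(\theta)=\sum_i\varepsilon_iR(\theta\cdot y_i)$, and let $Z^*(z)$ be the supremum of $|Z|$ over the cap of radius $r$ at $z$. We have

$$R(t)=\int_{-r}^rR'(c)\,\mathbf 1_{c\le t\le r}\,dc.$$

Slabs in $\mathbb R^d$ form a VC class. By the standard chaining bound, the supremum over slabs of a Rademacher sum on $k$ points has second moment at most $Ck$. Only points with $|z\cdot y_i|\le2r$ contribute to $Z^*(z)$. Hence

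$$\mathbb E\|Z\|_\infty\le Cr\sqrt j,\qquad\mathbb E\|Z^*\|_2^2\le Cr^2\int\#\{i:|z\cdot y_i|\le2r\}\,d\tau(z)\le Cr^3j.$$

Now $K_r|\nu|=|K_r\nu|+2\min(K_r\nu_+,K_r\nu_-)$, and $\|K_r\nu\|_2\le C$ by (A.2). Therefore

$$\int|Z||\nu|\le\int Z^*\,K_r|\nu|\le C\|Z^*\|_2+2r^{1/2}\|Z\|_\infty.$$

This proves (C.2). The case $j=1$ gives $M\le Cr^{3/2}$.

**Conclusion.** By (C.1), every $u\in\mathcal H$ vanishing on the data has

$$\|u\|_2^2\le Cr^3\log^3n/n=Cr^{2s}/\log n<r^{2s}.$$

A counterexample to Proposition 1, rescaled so that $\|A\nu\|_2=r^s$, would lie in $\mathcal H$ and contradict this. ∎

## D The upper bound

**The scales.** In Case II, $E_*$ is the smaller of the values of the decreasing function $t\mapsto\delta^2t^{1/2-s}/(T+t^2)$ at $\rho_*$ and at $\ell$. The first value is $\rho_*^{s+3/2}$, where

$$\rho_*\asymp\min\{\delta^{2/(d+5)},(\delta^2/T)^{1/(d+3)}\}.$$

The second is of order $\delta^2T^{-1-s(s-1/2)}$. Hence $E_*^2\asymp\epsilon_*$, which is immediate in Case I.

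In Case II, the inequality $\delta^2\le\rho^{2s+1}(T+\rho^2)$ also gives

$$\rho^{2s+1}\ge\delta^2/2,\qquad\Delta_*\le\rho^2,\qquad\Delta_*=\rho^2\ \text{ if }\rho>\ell.\tag{D.1}$$

The first of these implies $r/\rho\le n^{-c}$. In both cases,

$$\eta_*\le1,\qquad\Delta_*\ge\delta^2/2,\qquad r^{s-1/2}\Lambda\le n^{-c},\qquad\min\big(1,\sqrt{\Delta_*/T}\big)\le2\eta_*.\tag{D.2}$$

The last bound follows from (3.2) if $T\ge T_0$. If $T<T_0$, then $\eta_*\ge\frac12$. In Case II this is because $\ell^2\le T<\rho^2$ forces $\Delta_*=\rho^2$.

**Testing optimality.** Let $\nu=g_\mu-g^*$ and $E=\|A\nu\|_2=\sqrt\epsilon$. Put $p_0=p^{(\rho)}$ in Case II with $\rho>\ell$, and $p_0=p^*$ otherwise. In all cases $\|p_0\|_{H^s}\le C\Lambda$. Define

$$D=\{|p_0|\le P(1)\}\cup\{\nu g^*<0\},\qquad c_1=P(2)-P(1).$$

Let $0\le\phi\le c_1$ be supported in $D$. The field $p=p_0+\phi\operatorname{sign}\nu$ satisfies $|p|\le\bar p$. Indeed, either $|p_0|\le P(1)$, or the added term has the sign opposite to $p_0$.

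We insert $p$ in (B.4) and use (B.5) and (A.1). When $p_0=p^{(\rho)}$, the set $\{|g^*|\le\rho\}$ contributes at most $C\rho^2=C\Delta_*$ to $\int G(p)$, and $p_0=p^*$ outside it. Since $\Delta\ge-\delta^3$, we get

$$\int\phi|\nu|-C_1\int\min(\phi,\phi^2/T)\le\Gamma:=C\Lambda(E+E_*).\tag{D.3}$$

Split $|\nu|\mathbf 1_D=a+b$, where $a$ is the part on which $|\nu|\le2C_1$. The choices $\phi=c_1\mathbf 1_{b>0}$ and $\phi=c_1Ta/(2C_1)$ in (D.3) give

$$\|b\|_1\le C\Gamma,\qquad\|a\|_2\le C\min\big(1,\sqrt{\Gamma/T}\big).\tag{D.4}$$

**Applying Proposition 1.** Consider a cap of radius $r$. If it meets $\Sigma$, it lies in $\{|g^*|\le\rho/2\}\subset D$. Otherwise the even function $g^*$ has constant sign on it, and there one of $\nu_+,\nu_-$ is supported in $D$. In either case,

$$\min(K_r\nu_+,K_r\nu_-)\le K_ra+K_rb$$

at its centre. Since $K_r$ contracts $L^1$ and $L^2$, Proposition 1 and (D.2) give

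$$E\le r^s\|a\|_2+Cn^{-c}(E+E_*).\tag{D.5}$$

Suppose $E=yE_*$ with $y\ge1$. The last term can be absorbed, and $\Gamma\le Cy\Delta_*$. By (D.4) and (D.2),

$$yE_*\le Cr^s\sqrt y\,\eta_*=C(r/h)^s\sqrt y\,E_*.$$

Thus $y\le C(r/h)^{2s}$, which is the upper bound of Theorem 1. ∎

## E Proof of Proposition 2

We construct a bounded $\nu$ such that $A\nu$ vanishes on the data and

$$\mathcal F(\mu^*)-\mathcal F(\mu_{g^*+\nu})\ge n^{-C_d\kappa}\Delta_*,\tag{E.1}$$

where $C_d$ depends only on $d$. This suffices, since $\kappa$ can be taken arbitrarily small and $\delta^3\le2\delta\Delta_*$.

Extend the data to an infinite i.i.d. sequence, and let $\Pi$ consist of its first $\mathrm{Poisson}(2n)$ terms. Then $\Pi$ is a Poisson process, and it contains the data with overwhelming probability.

**Lemma 2.** *Suppose $Y(z)$ depends only on the points of $\Pi$ in the cap of radius $h$ at $z$, and $|Y(z)|\le M(z)$ with $M$ deterministic. With overwhelming probability,*

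$$\Big|\int(Y-\mathbb EY)\Big|\le C\,\frac{\log n}{\sqrt n}\,\|M\|_2.$$

*Proof.* Partition $S$ into cells of diameter at most $h$ and measure at most $C/n$. Colour them with a bounded number of colours, so that cells of one colour are more than $2h$ apart. The integrals of $Y$ over cells of one colour are independent. The squares of their bounds sum to at most $C\|M\|_2^2/n$. Apply Hoeffding's inequality to each colour. ∎

We will apply Lemma 2 to values at $\theta$ of functions that are deterministically $n^C$-Lipschitz. A net of polynomial size then makes the bound uniform in $\theta$.

### E.1 No wall, or a wide wall

Let $\xi(z)$ be the indicator that the cap of radius $h$ at $z$ misses $\Pi$, divided by the probability of this event. Then $\mathbb E\xi=1$ and $0\le\xi\le C$. Set

$$\nu_1=A^{-1}K_h(\xi f^*).$$

The function $A\nu_1$ vanishes on $\Pi$, and $\mathbb E\nu_1=K_hg^*$. Lemma 2 and (A.2) give

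$$\|\nu_1\|_\infty\le\frac{C\log n}{\delta},\qquad\langle p^*,\nu_1\rangle\ge\langle p^*,g^*\rangle-Ch-\frac{C\log n}{\sqrt n}\|p^*\|_{H^s}.$$

Here $\langle p^*,g^*\rangle\ge\int g^*P(g^*)>0$, because $\ell\le1$.

In Case I, take $\nu=-t\nu_1$ with $t=\Delta_*/\log^3n$. Lemma 1, with $\alpha=0$, gives a saving of at least $ct-C\Delta_*/\log^4n$. This proves (E.1).

In Case II with $\rho\ge n^{-\kappa}$ and $\kappa$ small, we have $\rho=\ell$. Hence $\|p^*\|_{H^s}\le Cn^{s\kappa}$ and $\Delta_*\le n^{2s\kappa}\delta^2$. Take $\nu=-t\nu_1$ with $t=\delta^2/\log^3n$. Lemma 1, with $\alpha=\eta$, gives a saving of at least $ct-Ct/\log n$. This proves (E.1).

From now on we are in Case II with $\rho<n^{-\kappa}$.

### E.2 Removing weight from a thin wall

**Lemma 3.** *There are orthogonal unit vectors $\theta_1,x_0$ and a small $\varepsilon>0$, depending only on $g^*$, with the following properties. On the cap $U$ of radius $10\varepsilon$ at $\theta_1$, we have $|g^*|\ge c_0>0$. There is a smooth even $v$, supported in the cap $V$ of radius $\varepsilon$ at $x_0$, such that*

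1. *$\|v\|_{C^k}\le C_k\rho^{-k}$ for all $k$, and $\|A^{-1}v\|_\infty\le C$;*
2. *$\langle p^*,K_hA^{-1}v\rangle\ge c\rho$;*
3. *$\|v\|_{L^2(S\cap\theta^\perp)}\le C\rho^{s+1/2}$ for every $\theta\in U$.*

*Proof.* **A curved point.** Suppose $\Sigma$ were totally geodesic. It would then contain a great subsphere $S\cap z^\perp$, which is connected since $d\ge3$. The odd function $z\cdot\nabla g^*$ would vanish somewhere on it, and there $\nabla g^*=0$. This contradicts Assumption 1.

So some great circle is tangent to $\Sigma$ at a point $\theta_0$, with $g^*$ having nonzero second derivative along it at $\theta_0$. Choose $\theta_1$ on this circle with $g^*(\theta_1)\ne0$. Let $x_0=\nabla g^*(\theta_0)/|\nabla g^*(\theta_0)|$, which is orthogonal to the circle.

**The perturbation.** Since $\int P'=2$, there is $k_0>0$ with $\int P'(y)\cos(ky)\,dy\ge1$ for $|k|\le2k_0$. Take a nonzero smooth $\zeta\ge0$ supported in $[k_0,2k_0]$, and set

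$$\omega(y)=\int\zeta(k)\sin(ky)\,dk,\qquad\nu_0=\chi_0\,\omega(g^*/\rho).$$

Here $\chi_0\ge0$ is smooth, even, positive at $\theta_0$, and supported in a small cap at $\theta_0$. We choose $\varepsilon$ first and this cap afterwards.

**The pairing.** Let $J$ be the density of the image of $\chi_0\tau$ under $g^*$. It is smooth, and $J(0)>0$. Since $\omega$ is a Schwartz function,

$$\langle p^*,\nu_0\rangle=\rho J(0)\int P(\rho y/\ell)\,\omega(y)\,dy+O(\rho^2).$$

Integrating by parts and using $\ell\le\rho$, the last integral equals

$$\int\frac{\zeta(k)}k\int P'(y)\cos(k\ell y/\rho)\,dy\,dk\ \ge\ \int\frac{\zeta(k)}k\,dk>0.$$

Also $|K_h\nu_0-\nu_0|\le C(h/\rho)(1+|g^*|/\rho)^{-2}$, whose integral is $O(h)=o(\rho)$. Thus $\langle p^*,K_h\nu_0\rangle\ge c\rho$.

**Restriction to great subspheres.** For $\theta$ near $\theta_1$, write points of $S$ as $\theta\cos t+y\sin t$, with $y\in S\cap\theta^\perp$. On $\theta^\perp$ we have $A\nu_0=A'Y$, where $A'$ is the ReLU operator in dimension $d-1$ and

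$$Y(y)=c\int_0^\pi\nu_0(\theta\cos t+y\sin t)\sin^{d-1}t\,dt.$$

The function $Y$ is even, so Appendix A gives $\|A'Y\|_2\le C\|Y\|_{H^{1/2-s}}$.

For $\theta=\theta_1$, at the point $\theta_0$, we have $\partial_tg^*=0$, $\partial_t^2g^*\ne0$ and $\nabla_yg^*\neq0$. By the Morse lemma with parameters, there are local coordinates $y\in\mathbb R^{d-2}$ on the subsphere, and a new coordinate $t$ along meridians, in which $g^*=y_1\pm t^2$. They depend smoothly on $\theta$ near $\theta_1$. Take $\varepsilon$ small enough that this covers $U$, up to sign.

Each of the two antipodal pieces of $Y$ is then an integral over $k_0\le|k|\le2k_0$, with bounded weight, of

$$e^{iky_1/\rho}\,m(k/\rho,y),\qquad m(\lambda,y)=\int e^{\pm i\lambda t^2}m_0(t,y)\,dt,$$

where $m_0$ is bounded in $C_c^\infty$. By van der Corput's lemma, $m$ and all its $y$-derivatives are $O(|\lambda|^{-1/2})$. With $e_1$ the first coordinate vector, the Fourier transform of each piece therefore satisfies

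$$|\widehat Y(z)|\le C_N\,\rho^{3/2}\int_{k_0\le\rho|\lambda|\le2k_0}(1+|z-\lambda e_1|)^{-N}d\lambda.$$

For these $\lambda$ we have $(1+|z|)^{-1}\le C\rho(1+|z-\lambda e_1|)$, and they range over a set of length $O(1/\rho)$. It follows that

$$\|Y\|_{H^{1/2-s}}^2\le C\rho^3\cdot\rho^{2s-1}\cdot\rho^{-1}=C\rho^{2s+1}.$$

**Localization.** Let $\operatorname{dist}(x,x_0)\ge\varepsilon/2$. If the support of $\chi_0$ is small enough, then uniformly in $x$ one of two things holds on it. Either $|\theta\cdot x|$ is bounded below, or $g^*$ and $\theta\cdot x$ are two coordinates of a chart. In both cases we can integrate by parts repeatedly in the coordinate $g^*$, which gives $A\nu_0(x)=O(\rho^N)$ for all $N$.

Since $A$ commutes with rotations, $\|A\nu_0\|_{C^k}\le C_k\rho^{-k}$. Let $v=\chi(\operatorname{dist}(\cdot,x_0)/\varepsilon)\,A\nu_0$. By interpolation, $v-A\nu_0$ is negligible in every $C^k$, and hence so is $A^{-1}v-\nu_0$. The three claims follow. ∎

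### E.3 Restoring the fit far from the wall

Put $L=n^\kappa$ and $j_0=2d+5$. Let $U'$ be the cap of radius $2\varepsilon$ at $\theta_1$.

**Lemma 4.** *With overwhelming probability there is $\nu_2$ such that $A\nu_2=K_hv$ on $\Pi$ and*

$$\|\nu_2\|_\infty\le L^{j_0}\rho^{s+1/2}/\delta.$$

*Moreover, $\sup_{S\setminus U'}|\nu_2|$ and $\langle p^*,\nu_2\rangle$ are negligible.*

*Proof.* **Wave packets.** Fix a smooth even $1$-periodic function $\psi$ with mean zero and $\psi=1$ on $[-\frac14,\frac14]$. For $z\in V$, let $e(z)$ be the normalized projection of $\theta_1$ on $z^\perp$. It is within $\varepsilon$ of $\theta_1$. For integers $1\le q\le L$, define the even functions

$$W_{z,q}(x)=K_h(x,z)\,\psi\Big(\frac{qL}{h}\,\frac{e(z)\cdot x}{z\cdot x}\Big),\qquad B_{z,q}=A^{-1}W_{z,q}.$$

Let $q(z)$ be the least $q\le L$ for which the factor $\psi$ equals $1$ at all points of $\Pi$ in the cap of radius $h$ at $z$. Put $q(z)=1$ if there is none.

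By Dirichlet's simultaneous approximation theorem, a cap with $k$ points admits a suitable $q\le4^k$. Cover the sphere by $O(n)$ caps of radius $2h$, so that every cap of radius $h$ lies in one of them. The Poisson tail shows that, with overwhelming probability, each contains at most $\log_4L$ points. On this event,

$$\nu_2=\int v(z)B_{z,q(z)}\,d\tau(z)$$

satisfies $A\nu_2=K_hv$ on $\Pi$.

**An inversion formula.** Take $z$ as the last coordinate vector and write $\theta=(\theta',\theta_d)$. Extend $W=W_{z,q}$ homogeneously with degree one, and put $\widetilde W(y)=W(y,1)$ for $y\in\mathbb R^{d-1}$. For a constant $c_d\neq0$ and $\theta'\ne0$,

$$B_{z,q}(\theta)=c_dH_d(\theta),\qquad H_j(\theta)=\int_{\mathbb R}|t|^j\,\widehat{\widetilde W}(t\theta')\,e^{-it\theta_d}dt.\tag{E.2}$$

To check this, note that $H_d$ is even and, by (E.3) below, bounded on $S$. The function $|\theta\cdot(y,1)|H_d(\theta)$ is homogeneous of degree $-d$. Its integral over $S$ is thus proportional to its integral over the cylinder $|\theta'|=1$. Since $H_d=-\partial_{\theta_d}^2H_{d-2}$, integration over $\theta_d$ gives $-2H_{d-2}(\theta',-\theta'\cdot y)$. Integration over $\theta'$ is then Fourier inversion in polar coordinates, and yields a nonzero multiple of $\widetilde W(y)$.

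**Size of a packet.** We have $\widetilde W(y)=h^{1-d}m(y/h)\,\psi(qL\,e\cdot y/h)$, where $e=e(z)$ and $m$ is bounded in $C_c^\infty$. With $\psi_j$ the Fourier coefficients of $\psi$, set

$$\Phi(y)=\sum_{j\ne0}\psi_j\,\widehat m(y-2\pi jqLe),\qquad u=\frac{\theta'}{|\theta'|},\qquad\lambda=\frac{\theta_d}{h|\theta'|}.$$

Then

$$H_d(\theta)=(h|\theta'|)^{-d-1}\int|t|^d\Phi(tu)e^{-it\lambda}dt.$$

Let $M_N(u)=\sup_{t,\,j\le N}(1+|t|)^{d+2}|\nabla^j\Phi(tu)|$, which is at most $C_NL^{2d+4}$. The $(d+1)$-th derivative of $|t|^d\Phi(tu)$ is a measure of mass at most $CM_{d+1}(u)$. Hence

$$|H_d(\theta)|\le C\,M_{d+1}(u)\,(h+|\theta\cdot z|)^{-d-1}.\tag{E.3}$$

**Location of a packet.** If $\theta\notin U'$, then $\operatorname{dist}(\theta,e)\ge\varepsilon$, and there are two possibilities.

- If $\operatorname{dist}(u,e)\ge\varepsilon/2$, then $|tu-2\pi jqLe|\ge c(|t|+|j|L)$. So $M_{d+1}(u)$ is negligible.
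- Otherwise $|\theta_d|\ge c$, so $|\lambda|\ge c/h$. Split the integral with the cutoff $\chi(t)$. On $|t|\le1$, the function $\Phi(tu)$ and its derivatives are negligible, and the argument for (E.3) applies. The rest of the integrand is smooth, so its integral is $O(L^{2d+4}|\lambda|^{-N})$ for all $N$. The prefactor is $O(|\lambda|^{d+1})$.

Thus every $B_{z,q}$, and hence $\nu_2$, is negligible outside $U'$.

Let $\chi_1$ be a smooth even cutoff, equal to $1$ on $U'$ and supported in $U$. The function $\chi_1p^*$ is bounded in every $C^k$, uniformly in $T$. By non-stationary phase in $x$,

$$\langle\chi_1p^*,B_{z,q}\rangle=\langle A^{-1}(\chi_1p^*),W_{z,q}\rangle$$

is negligible. So $\langle p^*,\nu_2\rangle$ is negligible.

**The mean.** By rotation invariance, the law of $q(z)$ does not depend on $z$. Therefore $\mathbb EA\nu_2(x)$ is a fixed convex combination of the integrals $\int v(z)W_{z,q}(x)\,d\tau(z)$.

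Differentiating $e(z)\cdot z=0$ shows that the phase $e(z)\cdot x/(z\cdot x)$ has $z$-gradient of length one at $z=\pm x$. Its length is thus at least $\frac12$ on the cap of radius $h$. The amplitude varies at scale $h$, so each integration by parts in $z$ gains a factor $L$. Each derivative in $x$ costs only a fixed power of $n$. Hence $\mathbb EA\nu_2$ is negligible in every $C^k$, and so is $\mathbb E\nu_2$.

**The fluctuations.** Fix $\theta\in U'$. On $V$, the function $t(z)=(\theta\cdot z)/(x_0\cdot z)$ satisfies $|t|\le4\varepsilon$ and $|\nabla t|\asymp1$. Its level sets lie in the subspheres $(\theta-tx_0)^\perp$, whose unit normals belong to $U$. The coarea formula and Lemma 3 give

$$\int v(z)^2(h+|\theta\cdot z|)^{-2d-2}d\tau(z)\le C\rho^{2s+1}h^{-2d-1}.$$

By (E.3) and Lemma 2,

$$|\nu_2(\theta)-\mathbb E\nu_2(\theta)|\le CL^{2d+4}\log n\cdot\rho^{s+1/2}\,h^{-d-1/2}n^{-1/2}.$$

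Since $h^{-d-1/2}n^{-1/2}=1/\delta$, the lemma follows. ∎

### E.4 The saving

Take

$$\nu=-t\,(K_hA^{-1}v-\nu_2),\qquad t=L^{-3j_0}\Delta_*/\rho.$$

Then $A\nu$ vanishes on the data, and $\langle p^*,\nu\rangle\le-cL^{-3j_0}\Delta_*$.

We have $\Delta_*\rho^{s-1/2}=E_*$, and (D.1) gives $\rho^{s+1/2}/\delta\ge c$. So Lemma 1 applies with $\alpha=Ct$ and $\eta=CL^{-2j_0}\eta_*$. By (D.1) and (3.2),

$$\alpha^2\le CL^{-6j_0}\Delta_*,\qquad T\eta^2\le CL^{-4j_0}\Delta_*.$$

The saving is at least $cL^{-3j_0}\Delta_*$, which proves (E.1) and Proposition 2. ∎

## F The lower bound and its consequences

**Lower bound in Theorem 1.** By Proposition 2, we may assume $\Delta\ge n^{-\kappa}\Delta_*$.

In Case I, or if $\rho=\ell$, take $p=p^*$ in (B.4). Then (A.1) gives $\Delta\le C\Lambda E$, so $E\ge cn^{-\kappa}E_*$.

Otherwise $\Delta_*=\rho^2$. Take $p=p^{(t)}$ with $t=n^{-\kappa}\rho$. By (B.4), (A.1) and (B.6),

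$$n^{-\kappa}\rho^2\le Cn^{-2\kappa}\rho^2+Cn^{\kappa(s-1/2)}\Lambda E.$$

Hence $E\ge cn^{-\kappa(s+1/2)}E_*$. Since $\kappa$ is arbitrary, Theorem 1 is proved. ∎

**Proof of Proposition 3.** We use the notation of Appendix D, and apply the lower bound above with a parameter much smaller than $\kappa$.

Outside $D$ we have $p_0\nu\ge P(1)|\nu|$. Therefore

$$\|\nu\|_1\le C\big(|\langle p_0,\nu\rangle|+\|a\|_2+\|b\|_1\big)\le C\big(\Gamma+\|a\|_2\big).$$

Theorem 1 gives $\Gamma\le(\log n)^C\Delta_*$, and $\Delta_*\le2\eta_*$. With (D.2) and (D.4), this proves the upper bound in the first statement.

Conversely, the lower bound on $E$ lets us absorb the last term of (D.5), so $\|a\|_2\ge E/(2r^s)$. Since $a\le2C_1$, we get $\|a\|_1\ge cE^2/r^{2s}$, which is the lower bound. The set $\{|g^*|\le n^{-2\kappa}\}$ contributes only $O(n^{-2\kappa})$ to $\|a\|_1$. This gives the restricted version for $T\le T_m$, where $\epsilon_*=\delta^2$.

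For the remaining claims, (B.1) with $p=\frac12\operatorname{sign}g_\mu$ and the bound $\mathcal F(\mu^*)\le\|g^*\|_1$ show that $\|\nu\|_1\le C$ always. The proof of the lower bound used $A\nu$ only through $\langle A^{-1}p,A\nu\rangle$, with $p$ deterministic. By the derivative bounds of Appendix B, the part of $A^{-1}p$ of degree above $n^\kappa/\rho$ is negligible. This proves the second statement.

Finally, take expectations in (B.4). Proposition 2 and $\Delta\ge-\delta^3$ give the same lower bound for $\mathbb E\Delta$ as for $\Delta$, up to a constant. The same argument then bounds $\|\mathbb EA\nu\|_2$ from below. ∎

**Comparison with the NTK.** We include the usual saturation argument for completeness. On even harmonics, the NTK operator $\mathcal K$ has eigenvalues of order $(1+k)^{-d}$ [17]. Let $\mathcal H$ now denote its reproducing kernel Hilbert space. Put $w=\mathcal K^{-1}f^*$, and let $u$ be $f^*$ minus its NTK interpolant. Then $u$ is the $\mathcal H$-projection of $f^*$ on the functions vanishing on the data.

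With overwhelming probability, $v=K_h(\xi w)$ is such a function. It has $\|v\|_{\mathcal H}\le Ch^{-d/2}$, and Lemma 2 gives $\langle f^*,v\rangle_{\mathcal H}=\langle w,v\rangle\ge c$. Therefore

$$ch^d\le\|u\|_{\mathcal H}^2=\langle w,u\rangle\le C\|u\|_2,$$

so the NTK test error is at least $c\,n^{-2d/(d-1)}$. ∎
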